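# Memory-Constrained Bandit Learning in a Crowd Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-armed adversarial bandit is played by $n$ agents that have $M$ words of memory each and do not communicate. The adversary reacts to all past plays. The regret per agent is shown to be governed by the total memory $nM$. If $nM$ is below $K$ by a logarithmic factor, every agent can be forced into linear regret. If it exceeds $K$ by a polylogarithmic factor, a hierarchical policy keeps the average regret to a small fraction of the horizon $T$, even with polylogarithmic $M$. When the agents share random coins, the minimax regret per agent over long horizons is $\tilde\Theta(T\min\{1,K/(nM)\})$.

## I. Introduction

In an adversarial multi-armed bandit, a player repeatedly selects one of $K$ arms and observes only the reward of that arm [2]. Its weak regret is its shortfall against the best fixed arm. Its shifting regret is its shortfall against the best arm sequence with few switches. The adversary is *oblivious* if it fixes the rewards in advance and *adaptive* if it reacts to past plays. Applications to repeated games need the adaptive model.

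Xu and Zhao [1] introduced the version in which the player's memory is sublinear in $K$, and obtained sublinear regret against oblivious adversaries. Their last experiment goes beyond that model. It places 1000 memory-constrained devices on 20 jammed channels, so each device's rewards depend on learners that react to it.

A lone device with little memory cannot withstand a reactive environment. An adversary facing a crowd, however, must use one reward vector against everyone. This suggests a question that appears not to have been studied: *how many memory-constrained learners can one adaptive adversary defeat at once?*

### A. Main Results

The answer is about $K/M$. Let $\bar R$ be the expected positive part of the shifting regret with hardness $V$, averaged over the agents. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $KT$.

We develop a policy called HLHP (Hierarchical Learning with Hidden Probes). If the agents run independent copies of it with no shared randomness, then

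$$\frac{\bar R}{T}=\tilde O\left(\sqrt{\frac{K}{nM}}+\frac1{\sqrt M}+\Big(\frac{VK^2}{MT}\Big)^{1/7}\right).\tag{1}$$

For each fixed $\epsilon>0$, a memory of $\lceil K/n\rceil\operatorname{polylog}K$ words therefore gives regret $\epsilon T$ after polynomially many steps. If the agents share coins that the adversary cannot see, then for every $M\le K$ above a polylogarithmic threshold,

$$\frac{\bar R}{T}=\tilde O\left(\frac{K}{nM}+\Big(\frac{VK^2}{MT}\Big)^{1/6}\right).\tag{2}$$

Conversely, an adversary can force linear regret on $\Omega(K/b)$ agents that have $b$ bits each. The threshold $nM\approx K$ is thus tight in both models, and the first term of (2) is tight for every $n$, up to logarithmic factors. We also deduce a guarantee for each individual device in a spectrum access game with congestion and a reactive jammer.

### B. Related Work

For one learner and an oblivious adversary, the bounds of [1] have been improved substantially. With polylogarithmic memory, regret $\tilde O(KT^{2/3})$ was obtained in [6] and $\tilde O(K^{1/3}T^{2/3})$ in [7], and $\tilde O(\sqrt{KT})$ is reported in [8]. None of these guarantees extends to adaptive adversaries, by Theorem 3 below.

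Memory bounds under full information were studied in [3]–[5]. The closest work is that of Peng and Rubinstein [5], who showed that one learner facing an adaptive adversary needs about $\sqrt K$ memory, and that this suffices. Work on adversarial multi-player bandits [9]–[11] concerns collision avoidance among at most $K$ players and does not limit memory.

Several of our ingredients have precedents:

- Arm groups and epochs come from [1].
- Sampled pools and their pruning on dyadic time scales come from [4], [5]. Our lower bound penalizes recent plays, as in [5].
- Learning only from uniform exploration is used in [6], and an independent reference learner in [8].
- Subtracting a common amount from all counters is due to Misra and Gries [12].
- Discarding a random sample once it has influenced the output, and taking a union bound over a set system, are techniques of robust streaming [13], [14].

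The new step is to make the agents retain samples from nearly the same small set, which none of them can store.

## II. Problem Formulation

There are $K\ge2$ arms and $n$ agents. At time $t=1,\dots,T$, the adversary chooses $r_t\in[0,1]^K$. The agents then simultaneously select arms $\pi^j_t$, and agent $j$ receives and observes only $r_{\pi^j_t,t}$. The adversary knows the policies and every agent's past plays. Our upper bounds also allow it to see each agent's current mixed strategy.

Between steps, an agent keeps at most $M\le K$ words of $O(\log(KT))$ bits. In the *private-coin* model, the agents randomize independently. In the *shared-coin* model, they also receive common fresh coins at every step, hidden from the adversary. In both models, a past coin is available only if it was stored.

Let $H(a^T)$ be one plus the number of switches in an arm sequence $a^T$. Define

$$R^j(T,V)=\max_{H(a^T)\le V}\sum_{t=1}^T r_{a_t,t}-\sum_{t=1}^T r_{\pi_t^j,t},\qquad \bar R(T,V)=\frac1n\sum_{j=1}^n\mathbb E\big[R^j(T,V)^+\big].$$

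Weak regret is the case $V=1$. The positive part prevents one agent's surplus from hiding another's loss. Throughout, $C$ denotes a sufficiently large absolute constant.

## III. Hierarchical Learning with Hidden Probes

Suppose an agent judges new arms against the few arms it is playing. The adversary can then raise those few rewards whenever that agent tries the best arm. HLHP avoids this by setting its retention thresholds with separate samples, called probes. A probe has no effect on play until it is used, and it is used only once.

### A. Groups, Epochs, and Scores

Fix an integer accuracy parameter $q\ge2$ and let $\Lambda=\lceil\log_2(q^2K)\rceil+1$. Set $(\kappa,\rho)=(1,0)$ for shared coins and $(\kappa,\rho)=(q,8\Lambda)$ for private coins. Define

$$m=48\kappa^2\Lambda,\quad N=\Big\lfloor\frac{M}{80m\Lambda^2}\Big\rfloor,\quad L=\Big\lceil\frac KN\Big\rceil,\quad P=\kappa L,$$

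$$\Delta=12q^3K\Lambda,\quad D=\lceil\log_2(q^2L/\kappa)\rceil,\quad S=2^D.$$

We assume $M\ge3840\kappa^2\Lambda^3$, so that $N\ge1$. Then $D+1\le\Lambda$ and

$$L=O(\kappa^2\Lambda^3K/M),\qquad \Delta S=O(\kappa q^5\Lambda^4K^2/M).\tag{3}$$

The arms are partitioned into fixed groups $\mathcal A_1,\dots,\mathcal A_L$ of size at most $N$. An *epoch* has $\Delta$ steps and a *block* has $S$ epochs. The policy restarts at every block.

In epoch $s$, agent $j$ has a nonempty set $\mathcal P^j_s$ of groups, specified below. It uses counters $c_i$ that start at zero in each epoch. At every step it does one of the following:

- With probability $1/q$, it *explores*. It plays a uniform arm $i$ among all $K$ and increments $c_i$ with probability equal to the reward.
- Otherwise, it plays an arm $i$ from the groups in $\mathcal P_s^j$, with probability proportional to $(1+1/q)^{c_i}$.

The counters are defined for every arm, although only a few are stored. The value of group $\ell$ in the epoch and the agent's final estimate of it are

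$$y_s(\ell)=\max_{i\in\mathcal A_\ell}\frac1\Delta\sum_{t\text{ in epoch }s}r_{i,t},\qquad \hat y_s(\ell)=\min\Big\{1,\max_{i\in\mathcal A_\ell}\frac{qKc_i}{\Delta}\Big\}.$$

The estimate is converted to an integer *score* in $\{0,\dots,\kappa\}$. With private coins, $\hat x_s(\ell)=\lfloor q\hat y_s(\ell)\rfloor$. With shared coins, $\hat x_s(\ell)=\mathbb I(\hat y_s(\ell)\ge\omega_s)$, where $\omega_s$ is uniform on $[0,1]$ and is drawn at the end of the epoch.

### B. Tokens and Charges

A *node* of level $d\in\{0,\dots,D\}$ is a dyadic interval of $2^d$ epochs in the block. A *token* is a triple $(\ell,s,u)$ consisting of a group, an epoch, and an offset $u\in\{0,\dots,\kappa-1\}$. There are $P$ tokens per epoch.

A *schedule* $(x,\theta)$ consists of scores $x_s(\ell)\in\{0,\dots,\kappa\}$ and an integer *charge* $\theta_I\ge0$ for each node $I$. It acts on tokens as follows.

- Token $(\ell,s,u)$ is born at the start of epoch $s$ with credit $-u$.
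- At the end of each epoch $s'\ge s$, it gains $x_{s'}(\ell)$.
- The nodes ending at $s'$ are then charged in increasing order of level. Charging $I$ subtracts $\theta_I$ from every token born so far.
- A token is alive until a charge, possibly zero, leaves its credit nonpositive.

An agent stores $D+2$ lists of sampled tokens, counted with multiplicity. These are one *pool* and one *probe* for each level. The set $\mathcal P_s^j$ consists of the groups represented in the pool.

**Algorithm 1: HLHP in one block.** Start with empty lists. For $s=1,\dots,S$:

1. Call a list *full* if it holds more than $12m\Lambda$ tokens. Each list that is not full adds $m$ independent uniform tokens born at $s$.
2. Play the epoch, storing the counters of every group represented in a list.
3. Add $\hat x_s(\ell)$ to the credit of every stored token of group $\ell$.
4. For each node $I$ ending at $s$, in increasing order of its level $d$:
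   - Let $\hat\theta_I$ be the least integer $z\ge0$ such that at most $m$ tokens of probe $d$ have credit above $z$.
   - Subtract $\hat\theta_I$ from all probe tokens and $\hat\theta_I+\rho|I|$ from all pool tokens.
   - Delete tokens with nonpositive credit, and empty probe $d$.

In the shared-coin version, common coins determine the exploration times, the explored arms, the counter increments, the $\omega_s$, and the probe draws. Pool draws are always private.

## IV. Memory Complexity and Regret Performance in the Shared-Coin Case

In either version there are at most $2\Lambda$ lists, each with at most $13m\Lambda$ tokens. A token needs a group label, a credit, and $N$ counters. Including the clock, the total is at most $80m\Lambda^2N\le M$ words. Every stored number is an integer of $O(\Lambda)$ bits. We take $q\le T$, so this fits in a word.

**Theorem 1.** *If $3840\Lambda^3\le M\le K$, then for every $n,T,V$ and every adaptive adversary, shared-coin HLHP satisfies*

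$$\bar R(T,V)\le C\left(\frac Tq+\frac{\Lambda^3KT}{nM}+\frac{\Lambda^4q^5VK^2}{M}\right).$$

For $M\ge C\log^3(KT)$, taking $q=\lfloor(MT/(VK^2))^{1/6}\rfloor$ gives (2). If this integer is below 2, then (2) is trivial.

The proof uses four lemmas, all valid for both versions. They concern one block, conditionally on its past. The first reduces play within an epoch to the quality of the pool.

**Lemma 1.** *For each agent $j$, with probability at least $1-1/q$, the following hold in every epoch: $|\hat y_s(\ell)-y_s(\ell)|\le2/q$ for all $\ell$, and the agent's average reward is at least $\max_{\ell\in\mathcal P_s^j}\hat y_s(\ell)-5/q$.*

*Proof.* See Appendix A. ∎

Next we count all living tokens, whether sampled or not. For a schedule $(x,\theta)$, let $W_I(z)$ be the set of tokens born in $I$ that are alive with credit above $z$ just before $I$ is charged. With sums over nodes $J$, put

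$$v_I=\sum_{J\subseteq I}\theta_J,\qquad v_I^-=v_I-\theta_I,\qquad v_I(s)=\sum_{J\subseteq I:\ \max J<s}\theta_J,$$

$$g_I(\ell)=\max_{s\in I}\Big\{v_I(s)+\sum_{s'\in I,\ s'\ge s}x_{s'}(\ell)\Big\}.$$

The epochs of $I$ before $s$ split into at most $D$ maximal nodes, which we call the *prefix nodes*. The quantity $v_I(s)$ is the sum of $v_J$ over them.

**Lemma 2.** *For every schedule and every integer $z\ge0$,*

$$|W_I(z)|=\sum_{\ell=1}^L\big(g_I(\ell)-v_I^--z\big)^+.$$

*Proof.* See Appendix B. ∎

Hats denote the corresponding quantities for an agent's schedule $(\hat x,\hat\theta)$. The probes control their sizes despite the adversary's adaptivity.

**Lemma 3.** *Let $\alpha=1/(2\kappa)$. For each agent, with probability at least $1-1/q$, every node $I$ satisfies*

$$|\hat W_I(\hat\theta_I)|\le(1+\alpha)P,\qquad |\hat W_I(z)|>(1-\alpha)P\quad\text{for }0\le z<\hat\theta_I.$$

*Proof.* See Appendix C. ∎

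Call a schedule *balanced* if every node has $|W_I(\theta_I)|\le2P$, and also $|W_I(\theta_I-1)|\ge P/2$ whenever $\theta_I>0$. Its *strict version* has the same scores and the charges $\theta_I+2\rho|I|$.

An agent's pool uses the scores $\hat x$ and the charges $\hat\theta_I+\rho|I|$. Say that the agent *follows* $(x,\theta)$ if, after every charge, the credit this pool rule assigns to each token lies between its credits under the strict version and under $(x,\theta)$. Write

$$X=\max_\ell\sum_{s=1}^S x_s(\ell),\qquad G^j=\sum_{s=1}^S\max_{\ell\in\mathcal P_s^j}x_s(\ell),\qquad Q=\frac nq+\frac{L}{6\kappa}.$$

**Lemma 4.** *With probability at least $1-2/q$, simultaneously for all balanced schedules,*

$$\sum_{j\text{ following }(x,\theta)}\big(X-G^j-2P-2\rho\Lambda^2S\big)^+\le2\kappa QS.$$

*Proof.* See Appendix D. ∎

This is where the crowd matters. A schedule contains $LS\ge L^2$ scores, so a union bound over schedules would call for about $L^2$ agents. The proof instead takes a union bound over sets of $O(\Lambda P)$ tokens.

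*Proof of Theorem 1.* All agents have the same schedule $(\hat x,\hat\theta)$, and they follow it because $\rho=0$. On the event of Lemma 3 it is balanced. On the event of Lemma 1, the weak regret of agent $j$ in the block is at most $\Delta(X-G^j+7S/q+\Xi^j)$, where

$$\Xi^j=\max_\ell\Big|\sum_s\big(\hat y_s(\ell)-\hat x_s(\ell)\big)\Big|+\Big|\sum_s\Big(\max_{\ell\in\mathcal P_s^j}\hat y_s(\ell)-\max_{\ell\in\mathcal P_s^j}\hat x_s(\ell)\Big)\Big|.$$

Rounding with a common threshold commutes with maxima. Hence every sum in $\Xi^j$ is a martingale whose increments have conditional range at most one. By Hoeffding's lemma, each of the two terms has expectation at most $\sqrt{S\ln(2L)/2}$. Since $S\ge q^2L$, we get $\mathbb E\,\Xi^j\le2S/q$.

Now apply Lemma 4, using $2P\le2S/q$. For each agent, the three events fail with total probability at most $4/q$, and the block regret never exceeds $\Delta S$. The expected positive part of the block regret, averaged over agents, is therefore at most

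$$\Delta S\Big(\frac{15}q+\frac{2Q}n\Big)=\Delta S\Big(\frac{17}q+\frac L{3n}\Big).$$

A benchmark of hardness $V$ switches inside at most $V-1$ blocks, and at most one block is incomplete. Thus $R^j(T,V)^+$ is at most $V\Delta S$ plus the sum of the positive parts of the weak regrets in complete blocks. Substituting (3) completes the proof. ∎

## V. Memory Complexity and Regret Performance in the Private-Coin Case

With private coins, the memory bound is unchanged, but each agent has its own scores and charges.

**Theorem 2.** *If $3840q^2\Lambda^3\le M\le K$, then for every $n,T,V$ and every adaptive adversary, private-coin HLHP satisfies*

$$\bar R(T,V)\le C\left(\frac{\Lambda^3T}q+\frac{q\Lambda^3KT}{nM}+\frac{\Lambda^4q^6VK^2}{M}\right).$$

To obtain (1), take the largest admissible $q$ not exceeding $\sqrt{nM/K}$ or $(MT/(VK^2))^{1/7}$. If there is none, then (1) is trivial.

We compare all agents with one *reference schedule*, which depends only on the realized rewards. Its scores are $x_s(\ell)=\lfloor qy_s(\ell)\rfloor$. Its charges are defined from the leaves upward: $\theta_I$ is the least integer $z\ge0$ with $|W_I(z)|\le P$. This schedule is balanced.

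Each probe is filtered by the noisy charges of lower levels, so errors could conceivably multiply along the hierarchy. The next lemma shows that they only add.

**Lemma 5.** *An agent for which the events of Lemmas 1 and 3 hold satisfies $|\hat\theta_I-\theta_I|\le6\Lambda|I|$ at every node, and it follows the reference schedule.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* Consider an agent as in Lemma 5, and evaluate $X$ and $G^j$ under the reference schedule. The best arm earns at most $(\Delta/q)(X+S)$ in the block. By Lemma 1, the agent earns at least $(\Delta/q)(G^j-7S)$. Its block regret is thus at most $(\Delta/q)(X-G^j+8S)$.

Lemma 4 holds for all balanced schedules at once, so it applies to the random reference schedule. We have $\kappa=q$, $\rho=8\Lambda$, and $P\le S$. Including the failure probability $4/q$, the averaged expected positive part of the block regret is at most

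$$\Delta S\Big(\frac{14+16\Lambda^3}{q}+\frac{2Q}n\Big)=\Delta S\Big(\frac{16+16\Lambda^3}{q}+\frac{L}{3qn}\Big).$$

Sum over blocks as in Theorem 1 and substitute (3). ∎

## VI. A Lower Bound on the Total Memory

The lower bound allows shared coins, distinct policies, and a free clock. Its proof must account for agents signaling to one another through the adversary's reactions.

**Theorem 3.** *Suppose each agent keeps at most $b\ge1$ bits between steps. Choose any $k\le K/(2560b)$ agents as targets. There is a randomized adversary, observing only past plays, under which every target has expected weak regret at least $T/8-80b$.*

*Proof.* Form $\lfloor K/2\rfloor$ disjoint pairs of arms. In each pair, independently mark one uniformly chosen arm as *good*. Divide time into phases of $B=80b$ steps. An arm pays 1 if it is good and no target has played either arm of its pair earlier in the phase. Otherwise it pays 0.

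At any time, at most $kB\le\lfloor K/2\rfloor/16$ good arms pay 0. Averaging over the good arms shows that one of them earns at least $15T/16$.

Fix a target and a complete phase. Condition on the coins it receives in that phase, which are independent of the marks. Its plays are then determined by its initial memory state $\sigma$ and its reward string $y\in\{0,1\}^B$.

Fix $(\sigma,y)$, and let $y$ have $w$ ones. This pair can occur only if the $w$ arms played at those positions lie in distinct pairs and are all good. That event has probability at most $2^{-w}$, whatever the other agents do.

The binary entropy of $1/5$ is below $0.725$, so at most $2^{0.725B}$ strings have $w>4B/5$. The target therefore earns more than $4B/5$ with probability at most

$$2^b\,2^{0.725B}\,2^{-0.8B}=2^{-5b}\le1/32.$$

Its expected reward in the phase is at most $(4/5+1/160)B<13B/16$. Summing over phases, and allowing $B$ for an incomplete one, proves the claim. ∎

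**Corollary 1.** *Suppose $C\log^3(KT)\le M\le K/(C\log(KT))$ and $T\ge VK^2n^6$. With shared coins, the minimax value of $\bar R(T,V)$ is $\tilde\Theta(T\min\{1,K/(nM)\})$.*

*Proof.* The second term of (2) is at most $1/n\le K/(nM)$, and $\bar R\le T$ always holds. For the lower bound, apply Theorem 3 with $b=O(M\log(KT))$ and $k=\min\{n,\lfloor K/(2560b)\rfloor\}\ge1$. Since $80b\le T/16$, we obtain $\bar R\ge kT/(16n)$. ∎

## VII. Application to Spectrum Access with a Reactive Jammer

We return to the setting of the last experiment in [1]. When $k$ devices use channel $i$ at time $t$, each receives $f_{i,t}(k)\in[0,1]$. A jammer chooses these functions after observing all past channel occupancies. The functions need not be monotone or smooth, so they can model both reward sharing and collisions.

Let $Y_{i,t}^{-j}$ count the devices other than $j$ on channel $i$. The regret of device $j$ is $\max_i\sum_tf_{i,t}(1+Y^{-j}_{i,t})$ minus its total reward.

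**Corollary 2.** *Suppose $n\ge2q^3K+2$ devices run private-coin HLHP with $M$ as in Theorem 2. Then every device has expected regret at most*

$$C\left(\frac{\Lambda^3T}{q}+\frac{\Lambda^4q^6K^2}{M}\right)+\sqrt{T\ln K}.$$

*Proof.* Condition on the past, the functions $f_{i,t}$, and the current mixed strategies. The plays are then independent. Let $r^j_{i,t}$ be the conditional mean of $f_{i,t}(1+Y^{-j}_{i,t})$, and set $r_t=r_t^1$.

For $j\ne1$, let $Y$ count the devices other than $1$ and $j$ on channel $i$. Then $|r^j_{i,t}-r_{i,t}|$ is at most the total variation distance between $Y$ and $Y+1$. A sum of independent Bernoulli variables is unimodal, so this distance equals $\max_k\Pr(Y=k)$.

Exploration gives $\sigma^2=\operatorname{Var}Y\ge(n-2)/(2qK)\ge q^2$. By Fourier inversion,

$$\max_k\Pr(Y=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(\phi/2)}\,d\phi\le\frac1\sigma\le\frac1q.$$

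Appendix A proves Lemma 1 for random rewards whose conditional means are within $1/q$ of $r_t$. The other lemmas are unaffected, so Theorem 2 bounds the average regret against $r_t$.

Replacing $r_t$ by $r_t^j$ in the benchmark costs at most $T/q$. Replacing these means by realized payoffs costs at most $\sqrt{T\ln K}$ in expectation, by Hoeffding's lemma for the $K$ martingales. Finally, the devices are exchangeable, so they have equal expected regrets. ∎

## VIII. Conclusions and Discussions

Against an adaptive adversary, non-communicating bandit learners need a total memory of about $K$, and this memory may be divided into polylogarithmic pieces. With shared coins, the long-horizon regret per agent is determined up to logarithmic factors.

With private coins, we have determined the threshold but not the rate above it. It remains open whether the first two terms of (1) can be replaced by $K/(nM)$. We also make no optimality claim for the terms that vanish as $T$ grows. Our constants are large, so the bounds concern large $K$ and do not give a numerical guarantee for the 20-channel experiment in [1].

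## Appendix A: Proof of Lemma 1

We use Freedman's inequality [15]. A martingale starting at zero, with increments bounded by one and total conditional variance at most $\sigma^2$, exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2\sigma^2+2\lambda/3))$.

For use in Section VII, we allow the reward of agent $j$ on arm $i$ to be random in $[0,1]$. Its conditional mean $r^j_{i,t}$ is fixed before the current coins and satisfies $|r^j_{i,t}-r_{i,t}|\le1/q$.

Fix an epoch. Let $\zeta_{i,t}\in\{0,1\}$ be the increment of $c_i$, and let $p_t$ be the distribution used when not exploring. The variables $\zeta_{i,t}$ and $\langle p_t,\zeta_t\rangle$ lie in $[0,1]$. Their conditional means are $r^j_{i,t}/(qK)$ and $\langle p_t,r_t^j\rangle/(qK)$.

Apply Freedman's inequality with $\sigma^2=\Delta/(qK)$ and $\lambda=\Delta/(q^2K)$. Each one-sided bound in

$$\Big|qKc_i-\sum_tr^j_{i,t}\Big|\le\frac\Delta q,\qquad \sum_t\langle p_t,r_t^j\rangle\ge qK\sum_t\langle p_t,\zeta_t\rangle-\frac\Delta q$$

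fails with probability at most $e^{-4\Lambda}$.

The conditional mean reward at time $t$ is at least $\langle p_t,r_t^j\rangle-1/q$. Taking $\sigma^2=\Delta$ and $\lambda=\Delta/q$, the total reward is at least $\sum_t\langle p_t,r_t^j\rangle-2\Delta/q$, except with probability $e^{-4\Lambda}$. Over all epochs, these bounds fail with probability at most $(2K+2)Se^{-4\Lambda}\le1/q$.

The first bound gives $|\hat y_s-y_s|\le2/q$. At step $t$, the total weight of the pool's arms is multiplied by $1+\langle p_t,\zeta_t\rangle/q$. Comparing the total with the weight of any one pool arm $i$ gives

$$\sum_t\langle p_t,\zeta_t\rangle\ge qc_i\ln(1+1/q)-q\ln K\ge(1-1/q)c_i-q\ln K.$$

Since $q^2K\ln K/\Delta\le1/q$, the average reward is at least

$$(1-1/q)\frac{qKc_i}{\Delta}-\frac4q\ge\min\Big\{1,\frac{qKc_i}\Delta\Big\}-\frac5q.\qquad∎$$

## Appendix B: Proof of Lemma 2

Consider the tokens of one group $\ell$ born in $I$. We claim that after every score or charge, the positive credits of the living ones are $1,\dots,h$, each occurring once, for some $h\ge0$.

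Initially $h=0$. A score $x$ moves the existing credits to $x+1,\dots,x+h$. The newborn tokens supply $1,\dots,x$, because $x\le\kappa$. So $h$ becomes $h+x$. A charge $\theta$ changes $h$ to $(h-\theta)^+$. This proves the claim.

Unrolling the recursion shows that $h$ is the largest sum of a suffix of the signed updates, including the empty suffix. A suffix that starts with a charge can be shortened without lowering its sum. Just before $I$ is charged, we therefore have $h=(g_I(\ell)-v_I^-)^+$. Exactly $(h-z)^+$ of the credits exceed $z$. Summing over $\ell$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We use two Chernoff bounds [16]. If $Z$ is a sum of independent Bernoulli variables and $\mathbb EZ=\mu$, then

$$\Pr(Z\le\mu-\lambda)\le e^{-\lambda^2/(2\mu)}\ \ (\lambda\ge0),\qquad \Pr(Z\ge\lambda)\le2^{-\lambda}\ \ (\lambda\ge6\mu).\tag{4}$$

For each node $I$, generate in advance the $m$ draws per epoch offered to its probe, including any it will skip. Until $I$ is charged, these draws affect no play, no mixed strategy, and no other list. They are therefore independent of the scores on $I$ and the charges of its proper subnodes.

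Condition on those scores and charges. For any token set $W$ born in $I$ that they determine, the number of draws in $W$ is a sum of independent Bernoulli variables with mean $m|W|/P$. The sets $\hat W_I(z)$ are nested. Consider three bad events:

1. The largest of these sets with size at most $(1-\alpha)P$ contains more than $m$ draws.
2. The smallest with size above $(1+\alpha)P$, if there is one, contains at most $m$ draws.
3. For some $s\in I$, the tokens born in $I$ before $s$ and still alive at the start of $s$ number at most $2\Lambda P$, yet contain more than $12m\Lambda$ draws.

By Freedman's inequality and (4), each of the first two has probability at most $e^{-\alpha^2m/3}=e^{-4\Lambda}$. By (4), the third has probability at most $S2^{-12m\Lambda}\le e^{-4\Lambda}$. There are fewer than $2S$ nodes, so the total probability is at most $6Se^{-4\Lambda}\le1/q$.

Suppose no bad event occurs, and use induction on the level. Each prefix node has at most $(1+\alpha)P\le2P$ survivors. The set in event 3 therefore has size at most $2\Lambda P$, so the probe is never full and accepts every draw. Excluding events 1 and 2, the definition of $\hat\theta_I$ now gives both inequalities. ∎

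## Appendix D: Proof of Lemma 4

Note that $Q=n/q+8\Lambda P/m$. A block has $PS\le2^{2\Lambda}$ tokens. For $k>n/q$, the number of sets of $k$ agents is at most $(eq)^k\le2^{\Lambda k}$. The two probabilistic events below make no reference to a schedule.

*Step 1: Few pools are full.* Generate in advance all draws offered to the pools. We claim that, except with probability $1/q$, every set $U$ of at most $2\Lambda P$ tokens has the following property: at most $Q$ agents have more than $12m\Lambda$ draws in $U$.

For a fixed $U$, different agents' counts are independent and have mean at most $2m\Lambda$. Put $k=\lfloor Q\rfloor+1$. By (4) and a union bound over agent sets and nonempty token sets, the failure probability is at most

$$2^{\Lambda k}\,2^{4\Lambda^2P}\,2^{-12m\Lambda k}\le1/q,$$

where we used $4\Lambda^2P\le m\Lambda k/2$.

Under a balanced schedule, the tokens that survive into epoch $s$ are survivors of the prefix nodes of the block. There are at most $2\Lambda P$ of them. An agent following the schedule retains only such tokens. Hence, in each epoch, at most $Q$ of these agents have full pools.

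*Step 2: Few agents miss a large set.* Now put $k=\lfloor2Q\rfloor+1$. Fix a set $A$ of $k$ agents and a set $W$ of $\lceil P/2\rceil$ tokens, with $w_s$ of them born in epoch $s$. Consider the event that in every epoch at least $k/2$ pools in $A$ are not full, yet no pool in $A$ accepts a token of $W$.

Fullness is determined before an epoch's fresh draws. Conditioning epoch by epoch bounds the probability of this event by

$$\prod_s(1-w_s/P)^{mk/2}\le e^{-mk/4}.$$

There are at most $2^{\Lambda k+2\Lambda P}$ pairs $(A,W)$. Also $\Lambda k\le mk/48$ and $2\Lambda P\le mk/8$. Except with probability $e^{-5mk/48}\le1/q$, the event therefore occurs for no pair.

Assume from now on that neither exceptional event occurs, and fix any balanced schedule. Since $Q<k/2$, the two steps give the following fact:

$(*)$ For every set of at least $P/2$ tokens, all but at most $2Q$ of the agents following the schedule accept one of its tokens into their pools.

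*Step 3: Charges are backed by scores.* Call a node $I$ of level $d$ *heavy* if $z_I=\theta_I-1-2\rho d|I|$ is nonnegative. For a heavy node, let $W'_I$ be the set $W_I(z_I)$ computed under the strict version of the schedule.

The extra charges of the proper subnodes total $2\rho d|I|$. They lower $g_I(\ell)-v_I^-$ by at most this amount, so Lemma 2 gives

$$|W'_I|\ge|W_I(\theta_I-1)|\ge P/2.$$

Say that an agent *misses* the heavy node $I$ if its pool accepts no token of $W'_I$. For an agent $j$ following the schedule, let $E_I^j$ be the total charge $\theta_J$ of the nodes $J\subseteq I$ that it misses. Let $G_I^j$ be the part of $G^j$ earned in $I$. We prove by induction on $d$ that

$$G_I^j\ge v_I-2\rho\Lambda(d+1)|I|-E_I^j.\tag{5}$$

Suppose first that $I$ is not heavy or is missed. Add the inequalities for its children, or use $G_I^j\ge0$ if it is a leaf. The remaining charge $\theta_I$ is either at most $2\rho\Lambda|I|$ or counted in $E_I^j$. This gives (5).

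Otherwise, the agent accepted some $(\ell,s,u)\in W'_I$. This token survives under the strict version, so it stays in the pool from epoch $s$ through the last epoch of $I$. Its credit under the original schedule is at least its strict credit, which is at least $z_I+1$. Therefore

$$\sum_{s'\in I,\ s'\ge s}x_{s'}(\ell)\ge v_I-v_I(s)-2\rho d|I|.$$

On the earlier epochs of $I$, the induction hypothesis for the prefix nodes gives at least $v_I(s)-2\rho\Lambda d|I|-E_I^j$. Adding the two contributions proves (5).

*Step 4: Summation.* We have $v_I\le\kappa|I|$, by induction. This is immediate if $\theta_I=0$. Otherwise $W_I(\theta_I-1)$ is nonempty, so Lemma 2 and the hypothesis for prefix nodes give $v_I\le\max_\ell g_I(\ell)\le\kappa|I|$.

Let $I_0$ be the whole block. Lemma 2 and $|W_{I_0}(\theta_{I_0})|\le2P$ give

$$X\le\max_\ell g_{I_0}(\ell)\le v_{I_0}+2P.$$

By (5), the $j$th summand in the lemma is at most $E^j_{I_0}$. By $(*)$, each heavy node is missed by at most $2Q$ of the agents in the sum. The sum is thus at most $2Qv_{I_0}\le2\kappa QS$. ∎

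## Appendix E: Proof of Lemma 5

Lemma 1 gives $|\hat x_s(\ell)-x_s(\ell)|\le2$. We show by induction on the level $d$ that

$$|\hat v_I-v_I|\le3(d+1)|I|.\tag{6}$$

Write $F(z)=|\hat W_I(z)|$, and let $\tilde\theta$ be the least integer $z\ge0$ with $F(z)\le P$. Each summand in the formula of Lemma 2 is at most $q|I|$. Since $(a-|I|)^+\le(1-1/q)a$ for $0\le a\le q|I|$, we have

$$F(z+|I|)\le(1-1/q)F(z).$$

Together with Lemma 3, this gives $F(\hat\theta_I+|I|)\le P$, so $\tilde\theta\le\hat\theta_I+|I|$. It also gives $F(\tilde\theta+|I|)\le(1-\alpha)P$, so Lemma 3 implies $\hat\theta_I\le\tilde\theta+|I|$. Hence $|\hat\theta_I-\tilde\theta|\le|I|$.

For integer arguments, let $\Phi(a,g)$ be the least integer $v\ge a$ with $\sum_\ell(g(\ell)-v)^+\le P$. By Lemma 2,

$$v_I=\Phi(v_I^-,g_I),\qquad \hat v_I^-+\tilde\theta=\Phi(\hat v_I^-,\hat g_I).$$

The map $\Phi$ is nondecreasing in every argument. Adding the same integer to all arguments adds that integer to its value. It is therefore 1-Lipschitz in the maximum norm.

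By the induction hypothesis and the bound on score errors, the two sets of arguments differ by at most $(3d+2)|I|$. Adding $|\hat\theta_I-\tilde\theta|\le|I|$ proves (6). Applying (6) to $I$ and its children gives $|\hat\theta_I-\theta_I|\le(6d+3)|I|\le6\Lambda|I|$.

Since $\rho=8\Lambda$, the pool's charge at $I$ exceeds $\theta_I$ by an amount between $2\Lambda|I|$ and $14\Lambda|I|$. Combine each score with the leaf charge that immediately follows it. The pool's extra net deduction is then between $2\Lambda-2$ and $14\Lambda+2$ at a leaf. At every node it consequently lies in $[0,2\rho|I|]$. Summing these deductions along a token's history shows that the agent follows the reference schedule. ∎
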